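# Learning Jumps with SVMs and Localized SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines (SVMs) are often motivated by the difficulties that a global SVM has with discontinuities. For the least squares loss, these difficulties follow from classical lower bounds for linear estimators. SVMs based on a Lipschitz continuous loss are not linear, and we show that they can do better. For piecewise $s$-Hölder functions on an interval and $1\le p\le 2$, the best $L_p$-rate that a global SVM can reach with any kernel is $n^{-\min\{s/(2s+1),\,1/(2p)\}}$, up to logarithmic factors. Linear estimators are limited to the exponent $1/(p+2)$. In particular, one kernel, chosen without looking at the data, is minimax optimal in $L_1$ up to such factors, wherever the jumps lie. We then turn to localized SVMs. A partition that ignores the outputs does not improve the exponent, two fixed and slightly overlapping regions can improve it, and a learned partition attains the minimax exponent for all $p\le2$. No moments of the noise are required.

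## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations in $\mathcal X\times\mathbb R$ with empirical distribution $\mathrm D_n$. Given a loss function $L$, a regularization parameter $\lambda>0$ and a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, the *support vector machine* is
$$
f_{\mathrm D_n,\lambda,k}:=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^n L(X_i,Y_i,f(X_i))+\lambda\|f\|_H^2 ,
$$
cf. Steinwart and Christmann (2008). All our kernels are bounded and measurable with separable RKHS, and $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}$. A *localized SVM* covers $\mathcal X$ by regions, trains one SVM per region and combines the results by weight functions.

Köhler and Christmann (2022) proved that, for convex and Lipschitz continuous losses, both kinds of predictor are stable under simultaneous changes of their ingredients. One of their arguments for localization is that a region boundary can be placed at a discontinuity of the target function. Their Section 3.2 uses a noisy step function to show that the supremum norm is unsuitable once such a boundary moves, which leads them to the $L_1$-norm. We ask whether localization is really needed in this situation:

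*How well can a global SVM learn a jump of unknown location in $L_p$, if we may choose any kernel?*

Several lines of work come close to this question. *Linear estimators*, which include least squares SVMs, are known to be suboptimal for functions of inhomogeneous smoothness (Nemirovskii et al., 1985; Korostelev and Tsybakov, 1993; Donoho and Johnstone, 1998). Imaizumi and Fukumizu (2019), among others, use this to separate kernel methods from neural networks. These results do not cover, for example, the pinball loss. Lower bounds that hold for every loss, as in Mei et al. (2022, Section 3.3), use only that the SVM lies in the span of $n$ functions, and thus do not account for noise.

The closest work that we know is that of Arias-Castro and Donoho (2009). They showed that the running median has the same worst-case mean squared error $n^{-1/2}$ at a jump as the running mean, and that two successive median filters do better. For localized SVMs, there are results on consistency (Dumpert and Christmann, 2018; Köhler, 2023) and upper bounds on learning rates (Meister and Steinwart, 2016; Blaschzyk and Steinwart, 2022). These do not determine what the best global SVM achieves.

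We answer the question for piecewise $s$-Hölder functions and $1\le p\le2$. Up to logarithmic factors, all rates have the form
$$
r_n(a):=n^{-\min\{s/(2s+1),\,a\}},
$$
with the following values of $a$.

| Method | $a$ |
|---|---|
| Linear estimators (classical) | at most $1/(p+2)$ |
| Global SVMs | exactly $1/(2p)$ |
| Localized SVMs, partition independent of the outputs | exactly $1/(2p)$ |
| Localized SVMs, two fixed overlapping regions | at least $1/(p+1)$ |
| Localized SVMs, learned partition | $\infty$ |

Section 2 treats global SVMs and Section 3 treats localized SVMs. All proofs are given in the appendices.

## 2 Learning jumps with SVMs

Let $\mathcal X=[0,1]$ and
$$
Y_i=f^*(X_i)+\varepsilon_i ,
$$
where the $X_i$ are i.i.d. with distribution $\mathrm Q$, and the $\varepsilon_i$ are i.i.d. and independent of the inputs. We impose three conditions on the loss and the noise.

**(A1)** $L(x,y,t)=\ell(y-t)$ for a convex function $\ell:\mathbb R\to[0,\infty)$ with Lipschitz constant $|L|_1$. Its right derivative is denoted by $\psi$.

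**(A2)** $\varepsilon_1$ has an absolutely continuous density $q$ with Fisher information $\mathcal I:=\int_{\{q>0\}} q'^2/q<\infty$.

**(A3)** The function $G(t):=\mathbb E\,\psi(\varepsilon_1-t)$ satisfies $G(0)=0$ and $\gamma:=-G'(0)>0$.

The derivative in (A3) exists by (A1) and (A2), cf. Appendix A. Condition (A3) makes $f^*$ the function that the loss aims at. For the $\tau$-pinball loss, it says that the noise has $\tau$-quantile $0$ and that $q(0)>0$. Centered Gaussian or Cauchy noise, combined with the absolute, Huber or $\epsilon$-insensitive loss, satisfies all three conditions.

Fix $s>0$ and an integer $S\ge1$, and put $\nu:=\lceil s\rceil$. Let $\mathcal F$ consist of all $f^*:[0,1]\to[-1,1]$ for which $[0,1]$ splits into at most $S+1$ intervals, called *pieces*, such that on each piece $f^*$ agrees with a function $f$ satisfying
$$
|f^{(\nu-1)}(x)-f^{(\nu-1)}(x')|\le|x-x'|^{s-\nu+1}.
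$$
Let $\mathcal Q_n$ consist of all distributions $\mathrm Q$ with $|\mathrm Q(I)-|I||\le1/n$ for every interval $I\subseteq[0,1]$. It contains the two standard designs, namely the uniform distributions on $[0,1]$ and on the grid $\{1/n,\dots,1\}$. The error of an estimator $\hat f$ is
$$
\operatorname{err}_p(\hat f):=\sup_{f^*\in\mathcal F,\ \mathrm Q\in\mathcal Q_n}\Big(\mathbb E\|\hat f-f^*\|_{L_p(\mathrm Q)}^p\Big)^{1/p}.
$$

Throughout, (A1)–(A3) are assumed, $p\in[1,2]$ and $\Lambda:=\log n$. The empirical distribution of the inputs is $\mathrm D_n^X$. All results hold for $n\ge n_0$. The number $n_0$ and the positive constants $c,C$, whose values may change from line to line, depend only on $\ell,q,s,S$.

We begin with two benchmarks. They are of classical type, and we include proofs only to cover our noise distributions.

**Proposition 2.1.** *Every estimator satisfies $\operatorname{err}_p(\hat f)\ge c\,n^{-s/(2s+1)}$. Every linear estimator $\hat f(x)=\sum_iW_i(x;X_1,\dots,X_n)Y_i$ satisfies $\operatorname{err}_p(\hat f)\ge c\,r_n(1/(p+2))$. Both bounds remain true if $\mathrm Q$ is restricted to be uniform on $[0,1]$.*

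Next, we construct a kernel that beats the second bound. It has two parameters, a *gain* $g$ and a *resolution* $\varrho$, with
$$
2\Lambda^3\le g\le n^{s/(2s+1)},\qquad g\Lambda^3\le\varrho\le n. \tag{2.1}
$$
Let $U,Z\subseteq[0,1]$ be disjoint intervals with $|U|\ge1/2$ and $|Z|=\nu\Lambda^2/\varrho$. Let $\mathcal P$ denote the polynomials of degree less than $\nu$.

**(K1)** Divide $U$ into equal intervals $R$, called *roots*, with $g^2/2\le n|R|\le g^2$. Recursively bisect every interval $I$ with $n|I|\ge2\varrho$. The roots and all their descendants are the *tree intervals*. Those that are not bisected are the *leaves*.

**(K2)** For each root $R$, take a basis of $\mathcal P$ that is orthonormal for $dx/|R|$. For each bisected interval $J$, take $\nu$ *wavelets*, that is, functions that belong to $\mathcal P$ on both halves of $J$, are orthogonal to $\mathcal P$, and are orthonormal for $dx/|J|$. Extend each of these functions $h$ by zero, and denote its interval by $J_h$. This is the basis of Alpert (1993) for the piecewise polynomials on the leaves.

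**(K3)** Assign to the wavelets pairwise disjoint intervals $Z_h\subseteq Z$ of length $\Lambda^2/n$. This is possible because there are at most $\nu n/\varrho$ wavelets. For the functions belonging to the roots, put $Z_h:=\emptyset$. Define
$$
\phi_h:=h+g\,\mathbf 1_{Z_h},\qquad k(x,x'):=\sum_h\phi_h(x)\phi_h(x'). \tag{2.2}
$$

The idea is as follows. A function $\sum_hc_h\phi_h$ from the RKHS displays its own wavelet coefficient $c_h$, magnified by $g$, on the short interval $Z_h$. As $\ell$ grows linearly, the observations in $Z_h$ act like an $\ell_1$-penalty on $c_h$. The SVM thus gives up a small part of the input space in order to perform a kind of wavelet thresholding on the rest. It is well known that an $\ell_1$-penalty can be written as artificial observations in least absolute deviation regression (e.g., Wang et al., 2007). Here the kernel makes genuine observations play that role.

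**Theorem 2.2.** *Let $k$ be the kernel (2.2) with $g=1/r_n(1/(2p))$, $\varrho=\sqrt n\,\Lambda^3$ and $U\cup Z=[0,1]$. Let $\lambda=n^{-2}$. Then*
$$
\operatorname{err}_p(f_{\mathrm D_n,\lambda,k})\le C\,\Lambda^3\,r_n\Big(\frac1{2p}\Big).
$$
*The same bound holds with $L_p(\mathrm D_n^X)$ in place of $L_p(\mathrm Q)$.*

**Remark 2.3.** The kernel depends only on $n$, $s$ and $p$. For a given $\mathrm Q$, it can also be made continuous. By Lusin's theorem, we can replace the $\phi_h$ by continuous functions with the same bounds that agree with them outside a set of $\mathrm Q$-measure $n^{-11}$. An input falls into this set with probability at most $n^{-10}$. As the SVM is always bounded by $Cn^4$ (cf. Lemma A.6), Theorem 2.2 is unaffected.

Our second main result shows that the exponent $1/(2p)$ cannot be improved. A lower bound on the mean squared error would not suffice for this. That error may be dominated by very large values on very small sets, as happens in the construction above. We therefore bound a *truncated* error. We also allow an oracle to choose the best of $m$ pairs of hyperparameters.

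**Theorem 2.4.** *Let $\mathrm Q\in\mathcal Q_n$ and $1\le m\le\sqrt n$. Let $\hat f_1,\dots,\hat f_m$ be SVMs whose kernels and regularization parameters are arbitrary and may depend on the inputs, but not on the outputs. Then there is a $t\in[0,1]$ such that, for $f^*=\mathbf 1_{[t,1]}$ and all $j\le m$,*
$$
\mathbb E\int\min\{|\hat f_j-f^*|^2,1\}\,d\mathrm D_n^X\ \ge\ \frac c{\sqrt{mn}} . \tag{2.3}
$$
*If $\mathrm Q$ is uniform on the grid, then (2.3) also holds with $\mathrm Q$ in place of $\mathrm D_n^X$ and $c/\Lambda$ in place of $c$.*

**Remark 2.5.** Total stability transfers (2.3) to other marginals. Theorem 2.1 of Köhler and Christmann (2022) implies that replacing one observation changes an SVM by at most $2|L|_1\|k\|_\infty^2/(\lambda n)$ in supremum norm. If the $i$-th observation is replaced by an independent copy, then $X_i$ becomes a test point. Let $m=1$, and let $\lambda$ and $k$ be deterministic with $\|k\|_\infty^2/\lambda\le c\,n^{3/4}$ for a small enough $c$. By the triangle inequality, (2.3) then holds with $\mathrm Q$ in place of $\mathrm D_n^X$ for every $\mathrm Q\in\mathcal Q_n$.

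Since $\min\{e^2,1\}\le|e|^p$, the preceding results combine to answer our question.

**Corollary 2.6.** *We have*
$$
c\,\Lambda^{-1}\,r_n\Big(\frac1{2p}\Big)\ \le\ \inf_{\lambda,k}\operatorname{err}_p(f_{\mathrm D_n,\lambda,k})\ \le\ C\,\Lambda^{3}\,r_n\Big(\frac1{2p}\Big).
$$

Hence a global SVM beats every linear estimator by a power of $n$ whenever $p<2$ and $s>1/p$. It reaches the minimax exponent $s/(2s+1)$ if and only if
$$
p\le1+\frac1{2s}.
$$
For $p=1$, this holds for every $s$. For instance, if $s=2$, the $L_1$-rate is $n^{-2/5}$ up to logarithmic factors, whereas no linear estimator is faster than $n^{-1/3}$.

## 3 Learning jumps with localized SVMs

Following Köhler and Christmann (2022), a *regionalization* is a finite cover $\mathcal X_1,\dots,\mathcal X_B$ of $\mathcal X$. The local SVM $f_b$ is trained on the observations in $\mathcal X_b$, with its own kernel $k_b$ and regularization parameter $\lambda_b$. We put $f_b:=0$ if there are no such observations. The localized SVM is $\sum_bw_bf_b$, where the weight functions $w_b\ge0$ sum to one and $w_b$ vanishes outside $\mathcal X_b$.

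### 3.1 Regionalizations that do not depend on the outputs

We first consider disjoint regions. These include fixed grids as well as partitions obtained by clustering the inputs.

**Theorem 3.1.** *Theorem 2.4 and Corollary 2.6 remain true for localized SVMs with pairwise disjoint regions, provided that the regions, kernels and regularization parameters do not depend on the outputs.*

The reason is that such a predictor is again an SVM with a block diagonal kernel, an observation also used by Meister and Steinwart (2016) and by Köhler and Christmann (2022). With overlapping regions this is no longer true, and the difference affects the rate.

**Theorem 3.2.** *There is a localized SVM $\hat f$ with two regions, whose regions, weights, kernels and regularization parameters depend only on $n$, $s$ and $p$, such that*
$$
\operatorname{err}_p(\hat f)\le C\,\Lambda^3\,r_n\Big(\frac1{p+1}\Big).
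$$
*The regions are intervals, and the length of their intersection tends to zero as $n\to\infty$.*

Each of the two local SVMs displays its coefficients in the overlap, at points where its own weight is zero. For $p>1+1/(2s)$, the resulting predictor is better than every global SVM by a power of $n$.

### 3.2 Regionalizations learned from the outputs

For completeness, we show that the jumps do not affect the exponent if the region boundaries are fitted to the data. This is a version of classical change point estimation.

Let $N:=\lceil n^{1/(2s+1)}\rceil$. The *candidates* are the partitions of $[0,1]$ obtained by cutting at all multiples of $1/N$ and at no more than $2S$ multiples of $1/n$. On a region $B$ containing $n_B$ inputs, we use the RKHS $H_B:=\mathcal P$ with $\|f\|_{H_B}^2:=|B|^{-1}\int_Bf^2$, and the regularization parameter $\Lambda/n_B$. The local SVM thus minimizes
$$
\sum_{X_i\in B}\ell(Y_i-f(X_i))+\Lambda\|f\|^2_{H_B}. \tag{3.1}
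$$

**Theorem 3.3.** *Let $\hat f$ be the localized SVM based on a candidate for which the sum of the minimal values of (3.1) is smallest. Then $\operatorname{err}_p(\hat f)\le C\sqrt\Lambda\,n^{-s/(2s+1)}$.*

## 4 Discussion

Whether jumps make localization necessary depends on the norm. For $1+1/(2s)<p\le2$, no choice of a global kernel can replace a learned regionalization. In $L_1$, a global SVM suffices. Lower bounds for linear estimators should therefore not be read as lower bounds for all SVMs with a fixed kernel.

The kernel (2.2) serves to determine the limits of the method, and we do not recommend it for practice. It depends on $n$, and it deliberately produces large errors on a small set.

Several points remain open. We have not determined the logarithmic factors, and we do not claim that the exponent in Theorem 3.2 is optimal. The lower bound for the jumps holds in the empirical norm for every $\mathrm Q\in\mathcal Q_n$, and in $L_p(\mathrm Q)$ for the grid, which suffices for Corollary 2.6. For a prescribed continuous $\mathrm Q$, we have proved it in $L_p(\mathrm Q)$ only under the condition of Remark 2.5. Finally, it would be interesting to treat $p>2$ and discontinuities along hypersurfaces.

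## A Auxiliary results

Let $\sigma$ be the measure $\ell''$, which has total mass at most $2|L|_1$. The one-sided derivatives of $\ell$ are
$$
\psi_+(z)=\psi(z)=\psi(-\infty)+\sigma((-\infty,z]),\qquad\psi_-(z)=\psi(-\infty)+\sigma((-\infty,z)), \tag{A.1}
$$
and $\partial\ell(z)=[\psi_-(z),\psi_+(z)]$.

By (A2), $\int|q'|\le\sqrt{\mathcal I}$, so $q$ is bounded, continuous and vanishes at infinity. Thus $G$ is nonincreasing, with bounded and continuous derivative $G'(t)=-\int q(t+z)\,\sigma(dz)$. Condition (A3) then gives
$$
tG(t)\le-c\,|t|\min\{|t|,1\}.
$$
The variables $\eta_i:=\psi(\varepsilon_i)$ are bounded and centered. Their variance $v^2$ is positive, since $\gamma=-\int\psi q'\le v\sqrt{\mathcal I}$.

We use the representer theorem in the following form.

**Theorem A.1** (Christmann et al., 2009, Theorem 7). *There are $\alpha_i\in\partial\ell(Y_i-f_{\mathrm D_n,\lambda,k}(X_i))$ such that $f_{\mathrm D_n,\lambda,k}=(2\lambda n)^{-1}\sum_i\alpha_ik(\cdot,X_i)$. In particular, $|\alpha_i|\le|L|_1$.*

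### A.1 Auxiliary results regarding the lower bound

In this subsection the inputs $x_1,\dots,x_n$ are fixed, expectations refer to the noise, and $\|\cdot\|$ is the Euclidean norm. We use only that the vector $\hat f\in\mathbb R^n$ of fitted values satisfies
$$
\hat f=K\alpha,\qquad\alpha_i\in\partial\ell(Y_i-\hat f_i), \tag{A.2}
$$
for a positive semidefinite matrix $K$ that does not depend on the outputs. Put $e_i:=\hat f_i-f^*(x_i)$.

**Lemma A.2.** *If the other noise variables are fixed, then $e_i$ and $\varepsilon_i-e_i$ are nondecreasing functions of $\varepsilon_i$.*

*Proof.* Increase $\varepsilon_i$ by $\delta>0$, and let $\Delta f$ and $\Delta\alpha$ be the resulting changes in (A.2). We have to show that $0\le\Delta f_i\le\delta$, and may assume $\Delta f\ne0$. Then $\Delta\alpha^\top\Delta f=\Delta\alpha^\top K\Delta\alpha>0$.

Monotonicity of $\partial\ell$ gives $\Delta\alpha_j\Delta f_j\le0$ for $j\ne i$, and hence $\Delta\alpha_i\Delta f_i>0$. It also gives $\Delta\alpha_i(\delta-\Delta f_i)\ge0$. Therefore $\Delta f_i(\delta-\Delta f_i)\ge0$. ∎

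Let $\zeta_i$ be the $\sigma$-measure of the closed interval with endpoints $\varepsilon_i$ and $\varepsilon_i-e_i$. By (A.1), $|\alpha_i-\eta_i|\le\zeta_i$. The next lemma controls this difference by the truncated error.

**Lemma A.3.** *Let $R:=\mathbb E\sum_i\min\{e_i^2,1\}$, and let $W=a+B\eta$ for a deterministic vector $a\in\mathbb R^n$ and a deterministic $n\times n$ matrix $B$. Then*
$$
\mathbb E\sum_i|W_i|\,\zeta_i\le C\sqrt{R\;\mathbb E\|W\|^2}.
$$

*Proof.* Fix all noise variables except $\varepsilon_i$. Write $\mathbb E_i$ for the expectation over $\varepsilon_i$, and $e(z)$ for the value of $e_i$ when $\varepsilon_i=z$. For $t\in\mathbb R$, let $E_t$ be the set of all $z$ such that $t$ lies between $z$ and $z-e(z)$, endpoints included. By Fubini's theorem,
$$
\mathbb E_i\zeta_i=\int\Big(\int_{E_t}q\Big)\,\sigma(dt).
$$

If $z\in E_t$ and $z>t$, then $e(z)\ge z-t$, and $[t,z]\subseteq E_t$ by Lemma A.2. The symmetric statement holds for $z<t$. As $e$ is nondecreasing, the function $\chi(z):=\int_t^z\mathbf 1_{E_t}$ therefore satisfies $|\chi|\le|e|$.

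Let $\bar\chi$ be $\chi$ clipped to $[-1,1]$. Then $\mathbf 1_{E_t}\le\bar\chi'+|\bar\chi|$ almost everywhere. Integration by parts and the Cauchy–Schwarz inequality give
$$
\int_{E_t}q\le-\int\bar\chi\,q'+\int|\bar\chi|\,q\le(\sqrt{\mathcal I}+1)\Big(\int\bar\chi^2q\Big)^{1/2}.
$$
Consequently, $\mathbb E_i\zeta_i\le C(\mathbb E_i\min\{e_i^2,1\})^{1/2}$.

Now write $W_i=W_i'+B_{ii}\eta_i$, where $W_i'$ does not depend on $\varepsilon_i$. The variable $V_i:=|W_i'|+|B_{ii}|\,|L|_1$ bounds $|W_i|$ and does not depend on $\varepsilon_i$ either. Since $\mathbb EW_i^2=\mathbb EW_i'^2+B_{ii}^2v^2$, we have $\mathbb EV_i^2\le C\,\mathbb EW_i^2$. Thus
$$
\mathbb E|W_i|\zeta_i\le\mathbb E[V_i\,\mathbb E_i\zeta_i]\le C\big(\mathbb EW_i^2\big)^{1/2}\big(\mathbb E\min\{e_i^2,1\}\big)^{1/2}.
$$
Summing over $i$ and applying Cauchy–Schwarz once more proves the claim. ∎

**Lemma A.4.** *Let $N\ge1$ and $0\le t_0<\dots<t_N\le1$. Suppose that each interval $[t_{b-1},t_b)$ contains at least $\varrho\ge1$ inputs. Let $R_b$ be the value of $R$ for the target $\mathbf 1_{[t_b,1]}$. Then*
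$$
\frac1N\sum_{b=0}^NR_b\ge c\min\{N,\varrho\}.
$$

*Proof.* Write the left-hand side as $\delta\min\{N,\varrho\}$. We derive a contradiction when $\delta$ is smaller than a suitable constant. We use the same noise for all targets, and indicate the target by a superscript $(b)$.

*Step 1: subsampling.* For $b=1,\dots,N$, choose an index $j_b$ with $x_{j_b}\in[t_{b-1},t_b)$. The subscript $J$ denotes the restriction of a vector to these indices. Put
$$
\epsilon_b:=\mathbb E\min\{\|e^{(b)}_J\|^2,1\}.
$$
If the indices are chosen uniformly at random, the mean of $\epsilon_b$ is at most $R_b/\varrho$. We can therefore fix them such that
$$
\frac1N\sum_{b=0}^N\Big(\epsilon_b+\frac{R_b}N\Big)\le2\delta. \tag{A.3}
$$
Let $M$ be the $N\times n$ matrix formed by the rows $j_1,\dots,j_N$ of $K$. Let $d$ be the number of its singular values that are at least $N^{-1/2}$.

*Step 2: resolving the jumps forces $d$ to be large.* Let $\Pi'$ be the orthogonal projection onto the orthogonal complement of the corresponding $d$ left singular vectors. Let $u_b$ be the $b$-th unit vector of $\mathbb R^N$. By (A.2),
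$$
M(\alpha^{(b-1)}-\alpha^{(b)})=u_b+e_J^{(b-1)}-e_J^{(b)}.
$$
Take the inner product with $\Pi'u_b$, and put $a:=M^\top\Pi'u_b$. Then $\|a\|\le N^{-1/2}$, and
$$
\|\Pi'u_b\|^2\le\sum_{b'\in\{b-1,b\}}\Big(\min\{\|e_J^{(b')}\|,1\}+\sum_i|a_i|\,\zeta_i^{(b')}\Big).
$$
The truncation at $1$ is permitted because the left-hand side is at most $1$. By Lemma A.3, the expectation of the summand with index $b'$ is at most $\sqrt{\epsilon_{b'}}+C\sqrt{R_{b'}/N}$. Averaging over $b$ and using (A.3) yields
$$
1-d/N\le C\sqrt\delta. \tag{A.4}
$$

*Step 3: suppressing the noise forces $d$ to be small.* By (A.3), there is a $b$ with $\epsilon_b+R_b/N\le2\delta$. Fix the corresponding target $f^*$. Let $\Pi$ be the orthogonal projection onto the span of the $d$ leading right singular vectors of $M$. Let $T$ be the associated truncated pseudoinverse, so that $TM=\Pi$, $\Pi T=T$ and $\|T\|\le\sqrt N$. Since $M\alpha=f_J^*+e_J$,
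$$
W:=\Pi\eta-Tf_J^*=Te_J-\Pi(\alpha-\eta).
$$
Taking the inner product with $W=\Pi W$ and using $2xy\le x^2+y^2$ gives
$$
\|W\|^2\le N\|e_J\|^2+2\sum_i|W_i|\,\zeta_i. \tag{A.5}
$$

Put $V:=\mathbb E\|W\|^2=v^2d+\|Tf_J^*\|^2$. Expanding the square shows that $\mathbb E(\eta^\top\Pi\eta)^2\le|L|_1^4(d^2+2d)$, and hence $\mathbb E\|W\|^4\le CV^2$. On the event $\{\|e_J\|\le1\}$ we use (A.5) and Lemma A.3. On its complement, which has probability at most $2\delta$, we use Cauchy–Schwarz. This gives
$$
V\le2\delta N+C\sqrt{\delta NV}+C\sqrt\delta\,V.
$$
For small $\delta$ it follows that $v^2d\le V\le C\delta N$, which contradicts (A.4). ∎

### A.2 Auxiliary results regarding the upper bounds

For an interval $I\subseteq[0,1]$, put $\|\pi\|_I:=\sup_I|\pi|$ and $\Delta_I:=\sqrt{n|I|\Lambda}+\Lambda$. On $\mathcal P$, the norm $\|\cdot\|_I$ is equivalent to the $L_1$- and $L_2$-norms for $dx/|I|$, with constants that do not depend on $I$. In particular,
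$$
\int_I\pi\,G(\pi)\,dx\le-c\,|I|\,\|\pi\|_I\min\{\|\pi\|_I,1\}\qquad\text{for all }\pi\in\mathcal P. \tag{A.6}
$$

We need the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, they imply that, with probability at least $1-n^{-10}$, every set $E$ of the class contains
$$
n\,\mathbb P(E)+O\big(\sqrt{n\,\mathbb P(E)\Lambda}+\Lambda\big)
$$
of $n$ i.i.d. points. The implied constant depends only on the VC dimension.

We apply this to the points $(X_i,\varepsilon_i)$ and to the sets
$$
I\times\mathbb R,\qquad\{(x,z):x\in I,\ z\ge\pi(x)\},\qquad\{(x,z):x\in I,\ z>\pi(x)\},
$$
where $I$ is an interval and $\pi\in\mathcal P$. Denote the resulting event by $\Omega$. It is contained in the event $\Omega^X$ that
$$
\big|\#\{i:X_i\in I\}-n|I|\big|\le C\Delta_I\qquad\text{for all intervals }I. \tag{A.7}
$$

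**Lemma A.5.** *There is a constant $C_1$ such that the following holds on $\Omega$. Let $I$ be an interval, $\pi,\tilde\pi\in\mathcal P$ and $\omega\ge0$. For each $i$ with $X_i\in I$, let $a_i\in\partial\ell(\varepsilon_i-\tilde\pi(X_i)+\theta_i)$ with $|\theta_i|\le\omega$. Put $A:=\sum_{X_i\in I}a_i\pi(X_i)$. Then:*

*(i) $\big|A-n\int_I\pi\,G(\tilde\pi)\,dx\big|\le C\|\pi\|_I\,(n|I|\omega+\Delta_I)$.*

*(ii) If $\tilde\pi=\pi$, $\omega=1$ and $\|\pi\|_I\ge C_1$, then $A\le\|\pi\|_I\,(C\Lambda-c\,n|I|)$.*

*Proof.* By (A.1), we can integrate the inequalities defining $\Omega$ with respect to $\sigma$. This gives, for all $I$ and $\tilde\pi$,
$$
\Big|\sum_{X_i\in I}\psi_\pm(\varepsilon_i-\tilde\pi(X_i))-n\int_IG(\tilde\pi)\,d\mathrm Q\Big|\le C\Delta_I. \tag{A.8}
$$
The function $G(\tilde\pi)$ is bounded, and its superlevel sets are unions of at most $\nu$ intervals. Since $\mathrm Q\in\mathcal Q_n$, we may thus replace $d\mathrm Q$ by $dx$ in (A.8).

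Where $\pi(X_i)>0$, we use $a_i\le\psi_+(\varepsilon_i-\tilde\pi(X_i)+\omega)$. Where $\pi(X_i)<0$, we use $a_i\ge\psi_-(\varepsilon_i-\tilde\pi(X_i)-\omega)$. The positive and negative parts of $\pi$ are integrals of the indicators of their superlevel sets, which are again unions of at most $\nu$ intervals. Hence (A.8) gives
$$
A\le n\int_I\pi\,G(\tilde\pi-\omega\operatorname{sgn}\pi)\,dx+C\|\pi\|_I\Delta_I. \tag{A.9}
$$
Applying (A.9) to $\pi$ and to $-\pi$ proves (i), because $G$ is Lipschitz continuous.

For (ii), note that $t\,G(t-\operatorname{sgn}t)\le C-c|t|$ for all $t$. The integral in (A.9) is therefore at most $-c|I|\,\|\pi\|_I$ if $C_1$ is large enough. The term $\sqrt{n|I|\Lambda}$ in $\Delta_I$ is absorbed by the inequality of arithmetic and geometric means. ∎

We call an interval *quiet* if it lies within one piece of $f^*$. A family of disjoint intervals has at most $S$ members that are not quiet. On a quiet interval $I$, Taylor's theorem provides a polynomial from $\mathcal P$ that differs from $f^*$ by at most $|I|^s$.

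**Lemma A.6.** *Let $k$ be the kernel (2.2), with parameters satisfying (2.1), and let $\lambda=n^{-2}$. Let $\hat f$ be the SVM trained on the observations with inputs in $U\cup Z$. Then, for all $f^*\in\mathcal F$, $\mathrm Q\in\mathcal Q_n$ and $\bar{\mathrm Q}\in\{\mathrm Q,\mathrm D_n^X\}$,*
$$
\mathbb E\int_U|\hat f-f^*|^p\,d\bar{\mathrm Q}\le C\Big(\frac{\Lambda^{2p}}{g^p}+\frac\varrho n\Big),\qquad
\mathbb E\int_Z|\hat f-f^*|^p\,d\bar{\mathrm Q}\le C\Big(\frac{\Lambda^2}\varrho+\frac{\Lambda^3g^p}n\Big).
$$

*Proof.* There are at most $\nu n$ functions $h$, and they satisfy $|h|\le C$. Hence $\|k\|_\infty^2\le Cn^2$, and Theorem A.1 gives $|\hat f|\le Cn^4$. The complement of $\Omega$ thus contributes at most $Cn^{-2}$ to the expectations, and we work on $\Omega$ from now on.

Put $F:=g\Lambda^2$. The trees have at most $C\Lambda$ levels. By (2.1) and (K1), every tree interval $I$ satisfies
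$$
F\Lambda\le n|I|\le g^2. \tag{A.10}
$$
With the $\alpha_i$ from Theorem A.1, define $A(u):=\sum_i\alpha_iu(X_i)$, where the sum runs over the observations used for training. Then $\hat f=\sum_hc_h\phi_h$ with
$$
\mu c_h=A(h)+g\,A(\mathbf 1_{Z_h}). \tag{A.11}
$$
Here $\mu$ is $2\lambda$ times the number of these observations, so $0<\mu\le2/n$.

*Step 1: a bound on all scales.* Let $I$ be a leaf or one of the nonempty intervals $Z_h$. Then $\hat f$ is a polynomial on $I$, and $n|I|\ge\Lambda^2$. Lemma A.5(ii), with $\theta_i=f^*(X_i)$, shows that
$$
\|\hat f\|_I\ge C_1\quad\Longrightarrow\quad A(\hat f\mathbf 1_I)\le-c\,n|I|\,\|\hat f\|_I. \tag{A.12}
$$
The function $\hat f$ vanishes outside these intervals. Therefore
$$
\mu\sum_hc_h^2=A(\hat f)\le C_1|L|_1n,
$$
which implies $\mu|c_h|\le C\sqrt{\mu n}\le C$. By (A.7), each $Z_h$ contains at most $C\Lambda^2$ inputs. So (A.11) gives $|A(h)|\le CF$ for all $h$.

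Now let $I$ be any tree interval and $\pi\in\mathcal P$. Expand $\pi\mathbf 1_I$ in the basis from (K2). Only functions with $J_h\supseteq I$ occur, and their coefficients are bounded by $C\|\pi\|_I\,|I|/|J_h|$. Summing a geometric series yields
$$
|A(\pi\mathbf 1_I)|\le CF\,\|\pi\|_I. \tag{A.13}
$$
Multiresolution bounds of this kind are familiar from taut string methods, cf. Dümbgen and Kovac (2009).

By (A.10) and (A.13), the conclusion of (A.12) is impossible on a leaf with $\|\hat f\|_I\ge C_1$. Hence $|\hat f|\le C_1$ on $U$. By orthonormality, $|c_h|\le C_1$ for all $h$.

*Step 2: small coefficients give a small error.* Call a quiet tree interval $I$ *flat* if $|c_h|\le C_1/g$ for all wavelets with $J_h\subseteq I$. Let $I$ be flat, and let $u_I$ be $\hat f$ minus the terms $c_hh$ of these wavelets. On $I$, the function $u_I$ is a polynomial, and $|\hat f-u_I|\le C\Lambda/g$.

Let $\pi^*\in\mathcal P$ be any polynomial with $|f^*-\pi^*|\le1/g$ on $I$. Such a polynomial exists on every quiet tree interval, because $|I|^s\le(g^2/n)^s\le1/g$. Lemma A.5(i) applies to the $\alpha_i$ with $\tilde\pi=u_I-\pi^*$ and $\omega=C\Lambda/g$. By (A.10), $n|I|\omega+\Delta_I\le CF/\Lambda$. Hence, for all $\pi\in\mathcal P$,
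$$
\Big|A(\pi\mathbf 1_I)-n\int_I\pi\,G(u_I-\pi^*)\,dx\Big|\le\frac{CF}\Lambda\,\|\pi\|_I. \tag{A.14}
$$
Choose $\pi=u_I-\pi^*$, and combine (A.14) with (A.6) and (A.13). This gives
$$
\min\{\|\pi\|_I,1\}\le\frac{CF}{n|I|}\le\frac C\Lambda<1.
$$
Since also $\omega\le CF/(n|I|)$, we obtain
$$
\|u_I-\pi^*\|_I+\|\hat f-f^*\|_I\le\frac{CF}{n|I|}. \tag{A.15}
$$

*Step 3: every quiet tree interval is flat.* We use induction from the leaves upwards. Quiet leaves are trivially flat. Let $J$ be quiet with flat halves $J^-$ and $J^+$, and let $h$ be a wavelet with $J_h=J$. Choose one polynomial $\pi^*$ for all of $J$, and apply Step 2 on both halves.

By (A.15) and (A.10), the arguments of $G$ in (A.14) are bounded by $CF/(n|J|)\le C/\Lambda$. Moreover, $G(t)=-\gamma t+o(t)$ as $t\to0$. Applying (A.14) to the restrictions of $h$ to $J^\pm$ therefore gives
$$
A(h)=-\gamma n\sum_\pm\int_{J^\pm}h\,(u_{J^\pm}-\pi^*)\,dx+o(F)=-\gamma n|J|\,c_h+o(F),
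$$
where $o(F)/F\to0$ as $n\to\infty$, uniformly in $h$, $f^*$ and $\mathrm Q$. The second equality holds because $h$ is orthogonal to $\pi^*$ and to all finer wavelets. Inserting this into (A.11), we find
$$
(\mu+\gamma n|J|)\,c_h=g\,A(\mathbf 1_{Z_h})+o(F). \tag{A.16}
$$

Suppose that $|c_h|>C_1/g$. As $\hat f=gc_h$ on $Z_h$, (A.12) gives
$$
\operatorname{sgn}(c_h)\,g\,A(\mathbf 1_{Z_h})\le-cF.
$$
The two sides of (A.16) then have opposite signs for $n\ge n_0$, a contradiction. So $J$ is flat. The constant $C_1$ in the definition of flatness is fixed, so no constants grow during the induction.

*Step 4: summation.* Every interval $I$ with $n|I|\ge\Lambda^2$ satisfies $\bar{\mathrm Q}(I)\le2|I|$. The set $U$ is the disjoint union of the following intervals.

- The quiet roots. On them, the error is at most $C\Lambda^2/g$ by (A.15).
- The quiet halves of tree intervals that are not quiet. There are at most $C\Lambda$ of them. By (A.15) and (A.10), each contributes at most $C|I|(F/(n|I|))^p\le CF/n$ to the integral. Their total contribution is at most $C\varrho/n$.
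- At most $S$ leaves that are not quiet. They have length less than $2\varrho/n$, and the error on them is at most $C_1+1$.

This proves the first bound.

On $Z$, the error is at most $C_1+1$, except on those $Z_h$ for which $J_h$ is not quiet. There are at most $C\Lambda$ such intervals. Each has length $\Lambda^2/n$, and the error on it is at most $C_1g+1$. Since $|Z|=\nu\Lambda^2/\varrho$, the second bound follows. ∎

## B Proofs

### B.1 Proofs for Section 2

*Proof of Proposition 2.1.* Let $\mathrm Q$ be uniform on $[0,1]$, and let $N:=\lceil n^{1/(2s+1)}\rceil$. Consider all sums of subsets of $N$ disjoint smooth bumps of width $1/N$ and height $cN^{-s}$. For small $c$, these sums belong to $\mathcal F$. We have
$$
\int\big(\sqrt{q(\cdot-t)}-\sqrt q\big)^2\le\mathcal It^2/4.
$$
So two sums that differ in one bump give sample distributions with squared Hellinger distance at most $Cc^2nN^{-2s-1}\le1$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of the subset has worst-case expected Hamming error at least a constant times $N$. The worst-case expected $L_1$-error is therefore at least $cN^{-s}$, which proves the first claim.

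Now let $\hat f$ be linear. Put $\delta:=n^{-p/(p+2)}$, and condition on inputs in $\Omega^X$. Fix $x\in[\delta,1-\delta]$. Let $W$ be the vector of weights at $x$, and let $e_t$ be the error at $x$ for the target $\mathbf 1_{[t,1]}$, with the same noise for all $t$.

Suppose first that $\|W\|\le(8n\delta)^{-1/2}$. Every interval of length $\delta$ contains at most $2n\delta$ inputs. For $t\in(x-\delta,x)$, we thus have
$$
|e_t-e_{t+\delta}|=\Big|1-\sum_{X_i\in[t,t+\delta)}W_i\Big|\ge\frac12 .
$$
Hence $\int_0^1\mathbb E|e_t|^p\,dt\ge c\delta$.

Suppose next that $\|W\|>(8n\delta)^{-1/2}$, and let $\varepsilon'$ be an independent copy of the noise. Khintchine's and Jensen's inequalities give
$$
2\,\mathbb E|e_t|\ge\mathbb E\Big|\sum_iW_i(\varepsilon_i-\varepsilon_i')\Big|\ge c\,\|W\|\;\mathbb E\min\{|\varepsilon_1-\varepsilon_1'|,1\}.
$$
So $\mathbb E|e_t|^p\ge c(n\delta)^{-p/2}=c\delta$ for all $t$.

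Integrating over $x$ and over the inputs shows that $\mathbb E\|\hat f-f^*\|^p_{L_p(\mathrm Q)}\ge c\delta$ for some $t$. Together with the first claim, this proves the second. ∎

*Proof of Theorem 2.2.* The parameters satisfy (2.1), and $g^p\le\sqrt n$. The sum of the two bounds in Lemma A.6 is at most
$$
C\big(\Lambda^{2p}g^{-p}+\Lambda^3n^{-1/2}\big)\le C(\Lambda^3/g)^p. \qquad ∎
$$

*Proof of Theorem 2.4.* Let $N':=\lceil\sqrt{mn}\,\rceil$. For $t\in\{0,1/N',\dots,1\}$ and $f^*=\mathbf 1_{[t,1]}$, put
$$
\rho_j(t):=\mathbb E\Big[\mathbf 1_{\Omega^X}\sum_i\min\{|\hat f_j(X_i)-f^*(X_i)|^2,1\}\Big].
$$
Assign to each $t$ an index $j$ that minimizes $\rho_j(t)$. Some index $j$ is assigned to points $t_0<\dots<t_N$ with $N+1\ge\sqrt{n/m}$. On $\Omega^X$, each interval $[t_{b-1},t_b)$ contains at least $n/(2N')\ge\frac14\sqrt{n/m}$ inputs.

Conditionally on the inputs, the fitted values of $\hat f_j$ satisfy (A.2) by Theorem A.1. We apply Lemma A.4 and integrate over $\Omega^X$ to obtain
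$$
\frac1N\sum_{b=0}^N\rho_j(t_b)\ge c\sqrt{n/m}.
$$
Hence there is a $b$ with $\min_{j'}\rho_{j'}(t_b)=\rho_j(t_b)\ge c\sqrt{n/m}$. Dividing by $n$ gives (2.3).

If $\mathrm Q$ is uniform on the grid, then (A.7), applied to single points, shows that $\mathrm D_n^X\le C\Lambda\,\mathrm Q$ on $\Omega^X$. The lower bound on $\rho_{j'}(t_b)$ thus also gives the last assertion. ∎

### B.2 Proofs for Section 3

*Proof of Theorem 3.1.* Apply Theorem A.1 in each region that contains $n_b>0$ inputs. The fitted values of the localized SVM then satisfy (A.2) with a block diagonal matrix $K$, whose blocks are the Gram matrices of the kernels $k_b/(2\lambda_bn_b)$. This matrix is positive semidefinite and does not depend on the outputs. The proof of Theorem 2.4 therefore applies without change. The matching upper bound is Theorem 2.2, with a single region. ∎

*Proof of Theorem 3.2.* Let $g:=1/r_n(1/(p+1))$ and $\varrho:=g\Lambda^3$, which satisfy (2.1). With $z:=\nu\Lambda^2/\varrho$, put
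$$
U_1:=[0,\tfrac12),\quad Z_1:=[\tfrac12,\tfrac12+z],\qquad U_2:=[\tfrac12,1],\quad Z_2:=[\tfrac12-z,\tfrac12).
$$
For $b=1,2$, use the region $U_b\cup Z_b$, the weight function $\mathbf 1_{U_b}$, the kernel (2.2) built on $U_b$ and $Z_b$, and $\lambda_b=n^{-2}$. The overlap has length $2z\to0$.

By the choice of the weights, only the first bound of Lemma A.6 is needed. Since $g^{p+1}\le n$, it gives
$$
\operatorname{err}_p(\hat f)^p\le C\big(\Lambda^{2p}g^{-p}+g\Lambda^3/n\big)\le C(\Lambda^3/g)^p. \qquad ∎
$$

*Proof of Theorem 3.3.* It suffices to consider $p=2$. Theorem A.1 gives $|\hat f|\le Cn$, so we may work on $\Omega$.

On each region $B$, the same theorem gives $2\Lambda\|\hat f\|^2_{H_B}=\sum_{X_i\in B}\alpha_i\hat f(X_i)$. If $\|\hat f\|_B\ge C_1$, the right-hand side is at most $C\Lambda\|\hat f\|_B$ by Lemma A.5(ii). Hence $|\hat f|\le C$ on $[0,1]$.

Choose a candidate that encloses each boundary point between pieces of $f^*$ in a region of length at most $1/n$. Let $f_0$ be zero on these at most $S$ short regions, and a Taylor polynomial of $f^*$ on each of the others. Then $|f_0|\le2$, and the definition of $\hat f$ gives
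$$
\sum_i\big[\ell(Y_i-\hat f(X_i))-\ell(Y_i-f_0(X_i))\big]\le CN\Lambda. \tag{B.1}
$$

Let $I$ be one of the at most $N+4S$ cells of the common refinement of the two partitions. On $I$, the function $\pi:=\hat f-f_0$ is a polynomial with $\|\pi\|_I\le C$. Moreover, $|f^*-f_0|\le\omega_I$ on $I$, where $\omega_I:=1$ within the short regions and $\omega_I:=N^{-s}$ elsewhere. By convexity,
$$
\ell(y-t)-\ell(y)\ge-\frac t2\big(\psi(y)+\psi(y-t/2)\big)\qquad\text{for all }y,t\in\mathbb R.
$$
We use this with $y=Y_i-f_0(X_i)$ and $t=\pi(X_i)$. Then we apply Lemma A.5(i) with $\tilde\pi=0$ and with $\tilde\pi=\pi/2$, followed by (A.6). The contribution of $I$ to the left-hand side of (B.1) is thus at least
$$
c\,n|I|\,\|\pi\|_I^2-C\|\pi\|_I\big(n|I|\omega_I+\Delta_I\big)\ \ge\ \frac c2\,n|I|\,\|\pi\|_I^2-C\big(n|I|\omega_I^2+\Lambda\big).
$$
Summing over $I$ and using $nN^{-2s}\le N$ gives
$$
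\sum_I|I|\,\|\hat f-f_0\|_I^2\le CN\Lambda/n.
$$
Finally, $\mathrm Q(I)\le|I|+1/n$ and $\|f_0-f^*\|^2_{L_2(\mathrm Q)}\le CN/n$. Therefore
$$
\|\hat f-f^*\|^2_{L_2(\mathrm Q)}\le CN\Lambda/n\le C\Lambda\,n^{-2s/(2s+1)}. \qquad ∎
$$
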